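\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\epsilon}

\title{Fast and Accurate Nash Welfare Maximization\\ for Fixed-Rank `At Most One' Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large allocation problems are often described by latent vectors: a buyer's value for an item is an inner product in $d$ dimensions. A market with $n$ buyers and items then has a description of size $O(nd)$, but the Eisenberg-Gale (EG) program that maximizes Nash welfare has order $n^2$ variables. Kroer and Peysakhovich asked how low rank can be used to solve this program faster. We give an answer for every fixed $d\ge2$, with or without their `at most one' constraints. For positive values given by $L$-bit latent vectors, bounded average supply and any fixed $\delta>0$, a randomized algorithm runs in time $n^{2-2/(\lfloor d/2\rfloor+1)+\delta}\poly(L)$ and finds a feasible allocation that gives every buyer her optimal utility up to a factor $1\pm2^{-L}$. For $d\le3$ and arbitrary supplies, the time is almost linear in $n$ plus the total supply. The exponent is the best we know for bichromatic closest pair in $d-1$ dimensions, and we reduce the integer version of that problem to ours. The method also computes exact optimal transport plans for squared Euclidean cost in the plane, with $L$-bit integer points and masses, in time $n^{1+\delta}\poly(L)$.
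\end{abstract}

\section{Introduction}
Recommender systems and advertising platforms divide very many scarce items among very many people. At this scale nobody writes down a value for each person and item. One stores a short vector for each person and each item, and predicts values by inner products. In this paper we ask whether a fair division can be computed accurately from these vectors without expanding them into a matrix.

A standard rule is to maximize Nash welfare, the product of the utilities. With additive preferences this is the convex program of \citet{eg}, and its solution is a competitive equilibrium from equal incomes (CEEI). \citet{kp} add the constraint that nobody receives more than one unit of an item. They call the result the at-most-one EG program (AMO-EG), and show that its solution approaches a CEEI in large low rank markets with constant supplies. Their paper closes by asking how the structure of such markets can be used to solve the program more efficiently.

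Low rank clearly helps if a coarse answer is enough, since similar buyers and items can be merged. The number of clusters grows like $(1/\eps)^{\Theta(d)}$, however, and the saving is gone once $\eps$ is a modest power of $1/n$. At high accuracy the identity of each item's highest bidders matters, and it depends on the solution that we are trying to find. For rank three and above we know of no earlier high-accuracy algorithm with subquadratic running time, even without AMO constraints.

Our main contribution is such an algorithm for every fixed rank (Theorem~\ref{thm:main}). It needs positive values in factored form, and its running time is polynomial in $\log(1/\eps)$. With bounded average supply, and up to factors $n^\delta\poly(L)$, it takes time $n$ at ranks two and three, $n^{4/3}$ at ranks four and five, $n^{3/2}$ at ranks six and seven, and so on. With arbitrary supplies it is subquadratic apart from a term for the size of the allocation. There is no distributional or general position assumption.

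We then show that a smaller exponent, at any rank, would improve the 1991 bound of \citeauthor{aesw} for bichromatic closest pair on integer inputs (Theorem~\ref{thm:lower}). Finally, we apply the method to exact optimal transport with squared Euclidean cost and integer data in fixed dimension (Theorem~\ref{thm:ot}). In the plane the running time is almost linear.

\section{Related Work}
The linear EG program can be written as a convex flow problem \citep{shmyrev}, and AMO-EG is a concave generalized flow problem of the kind studied by \citet{vegh}. Recent flow algorithms \citep{cklpps,twosparse} are very fast in terms of the number of arcs, but here that number is quadratic. First-order methods have iteration counts that depend on a power of $1/\eps$ or on condition numbers of the instance \citep{gk20}. \citet{abstractions} bound the errors caused by low rank approximation and clustering. \citet{gk23} obtain compact programs when the items form an interval and valuations are piecewise linear on it. Our results concern the Nash welfare program. With capped utilities its solution is in general only an approximate equilibrium \citep{gtv}, and exact CEEI is PPAD-hard \citep{dfhm}.

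For squared Euclidean cost in the plane, the best exact bounds we know are $n^{3/2+\delta}$, times the bit length, for matching integer points \citep{sa}, and $\tilde O(n^2)$ for general masses \citep{afpvx}. The latter is strongly polynomial, which our algorithm is not.

We use several existing ideas. Replacing complete bipartite subgraphs by stars is due to \citet{fm}. It has been combined with fast flow algorithms for approximate transport \citep{afpvx} and for unweighted geometric matching \citep{cabello}. Turning a crude solver into an accurate one by repeated calls is familiar from cost scaling and from transshipment \citep{sherman,zuzic}. The link between flows with gains and min-cost flows goes back to \citet{truemper}. Our geometric recursion is the sampling scheme of \citet{clarkson}, which we read as producing nonnegative factorizations of a slack matrix in the sense of \citet{yannakakis}. The new step is to use these factorizations to compress the \emph{dual slacks}, within a constant factor in every entry, afresh at each iteration.

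\section{Theory}
There are $N$ \textbf{buyers} and $M$ \textbf{items}, and $n=N+M$. Buyer $i$ has a budget $B_i>0$ and a value $v_{ij}>0$ for item $j$. Item $j$ has a supply $s_j\in(0,N]$. An \textbf{allocation} $x$ gives buyer $i$ the utility $u_i(x)=\sum_jv_{ij}x_{ij}$.

\subsection{At Most One EG}
The AMO-EG program is
\[
\max\ \Phi(x)=\sum_iB_i\log u_i(x)\quad\text{s.t.}\quad\sum_ix_{ij}\le s_j\ \ \forall j,\qquad 0\le x_{ij}\le1\ \ \forall i,j.
\]
If all $s_j\le1$ the caps are vacuous. Rescaling units therefore makes every ordinary EG program a special case. By strict concavity, all optimal allocations give the same utilities $u_i^*$.

\begin{defn}
An \textbf{$\eps$-solution} is a feasible allocation $x$, given as a list of its nonzero entries, with $|u_i(x)-u_i^*|\le\eps u_i^*$ for every buyer $i$.
\end{defn}

Let $\beta_i^*=B_i/u_i^*$, and let $p_j^*$ be the $\lceil s_j\rceil$-th largest of the bids $\beta_i^*v_{ij}$ on item $j$. These are optimal Lagrange multipliers for the supply constraints. When all $s_j\le1$ they are the equilibrium prices of the linear market. Lemma~\ref{lem:prices} in the Appendix reads them off an accurate allocation, so we concentrate on allocations.

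\subsection{Low Rank Markets}
A \textbf{rank $d$ market} is given by budgets, supplies and vectors $\theta_i,\psi_j\in\mathbb R^d$ with $v_{ij}=\theta_i\cdot\psi_j>0$. The vectors may have negative coordinates. All inputs are \textbf{$L$-bit numbers}, meaning multiples of $2^{-L}$ of absolute value at most $2^L$, and $L\ge\log_2n$. Higher accuracy is obtained by increasing $L$. Hidden constants, and the degree of $\poly(L)$, may depend on $d$ and $\delta$. Put
\[
k=\lfloor d/2\rfloor,\qquad \bar s=\frac1M\sum_j\lceil s_j\rceil .
\]

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $\delta>0$. There is a randomized algorithm that, given a rank $d$ market, returns a $2^{-L}$-solution of AMO-EG with probability at least $1-1/n$. Its expected running time is
\[
\Big(N+\bar sM+\bar s^{\frac1{k+1}}(NM)^{\frac k{k+1}}\Big)\,n^\delta\poly(L).
\]
\end{theorem}

For $d\le3$ the bracket is $O(N+\bar sM)$. This cannot be improved, since the input has $N$ buyers and a sufficiently accurate allocation has at least $\bar sM$ entries. For every $d$ the last term in the bracket is at most $n^{2-1/(k+1)}$, whatever the supplies.

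The proof is in the Appendix, and we describe the idea for the linear case. A dual solution consists of multipliers $\beta_i$ and prices $p_j$ whose slacks $t_{ij}=1-\beta_iv_{ij}/p_j$ are nonnegative. Suppose that we underestimate every slack by at most a constant factor and take the best step that the estimates allow. This step is feasible. It also makes good progress, because a scaled-down step toward the optimum was among the options. So constant factor estimates of the slacks give geometric convergence, whereas estimates of the values would leave a permanent error.

The slack matrix is nonnegative and has rank at most $d+1$. We cut it into rectangles, of small total side length, on each of which $t_{ij}$ is a sum of $d+1$ products of \emph{nonnegative} numbers. Such a sum has no cancellation. Rounding its factors to powers of two therefore preserves every slack up to a constant factor, however tiny that slack is. After rounding, a rectangle has only $\poly(L)$ distinct columns, and the best step is a min-cost flow problem on a small network.

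AMO constraints need one more idea, because the small network cannot carry a separate cap for each pair. We keep individual caps only for the current holders of an item, and let random groups of buyers share a cap. This restriction still allows a $1/O(\log n)$ fraction of the move to the optimum.

\subsection{A Barrier to Further Speedups}
The \emph{bichromatic closest pair} problem asks for the smallest distance between a red point and a blue point. For $n$ points in $d-1$ dimensions, \citet{aesw} solve it in time $n^{2k/(k+1)+\delta}$. This is the bound of Theorem~\ref{thm:main} for bounded $\bar s$.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and $c\ge1$. Suppose that $2^{-L}$-solutions can be found in time $n^c\poly(L)$ for rank $d$ markets with unit budgets, unit supplies and nonnegative vectors. Then, for $n$ red and blue points in $\mathbb Z^{d-1}$ with $L$-bit coordinates, the squared distance from every blue point to its nearest red point can be found in total time $n^c\poly(L)$.
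\end{theorem}

The reduction takes time polynomial in $d$. Under the Strong Exponential Time Hypothesis, bichromatic closest pair with $O(\log n)$-bit coordinates needs time $n^{2-o(1)}$ already in dimension $2^{O(\log^*n)}$ \citep{chen}. Under that hypothesis, a polynomial saving is thus impossible even for very slowly growing rank.

\subsection{Generality of these Results}
The Appendix treats a more general model, in which items are sold through capacitated pools and the values need to have low rank only block by block. The method also applies outside markets. In \emph{optimal transport} we are given points $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$, carrying positive masses with equal totals. We seek a nonnegative matrix $\phi$, with these masses as its row and column sums, that minimizes $\sum_{ij}\phi_{ij}\|X_i-Y_j\|^2$.

\begin{theorem}\label{thm:ot}
Fix $D\ge1$ and $\delta>0$. For $n$ points in $\mathbb Z^D$ with $L$-bit integer coordinates and masses, an exactly optimal transport plan can be found in expected time $n^{2-2/(\lceil D/2\rceil+1)+\delta}\poly(L)$. For $D=2$ this is $n^{1+\delta}\poly(L)$.
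\end{theorem}

\section{Conclusion}
At fixed rank and bounded average supply, Nash welfare can be maximized to high accuracy within essentially the known time bounds for one batch of nearest neighbor queries. This is an asymptotic result, and we report no experiments. The networks have an overhead of order $L^{d+1}$, and the flow algorithm that we call is not practical, although any min-cost flow solver can replace it without affecting correctness.

Can the overhead be reduced enough for the ranks used in recommender systems? When supplies are large, can the prices alone be found faster than the allocation can be listed? Does the method extend to caps shared by groups of items, as in the appendix of \citet{kp}?

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(1991)]{aesw} P.~Agarwal, H.~Edelsbrunner, O.~Schwarzkopf, and E.~Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. \emph{Discrete Comput. Geom.}, 1991.
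\bibitem[Agarwal et~al.(2017)]{afpvx} P.~Agarwal, K.~Fox, D.~Panigrahi, K.~Varadarajan, and A.~Xiao. Faster algorithms for the geometric transportation problem. \emph{SoCG}, 2017.
\bibitem[arXiv:2612.06765(2026)]{twosparse} Two-sparse finite-sum optimization. arXiv:2612.06765, 2026.
\bibitem[Bernstein et~al.(2022)]{bnw} A.~Bernstein, D.~Nanongkai, and C.~Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. \emph{FOCS}, 2022.
\bibitem[van den Brand et~al.(2023)]{det} J.~van den Brand, L.~Chen, R.~Kyng, Y.~Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. \emph{FOCS}, 2023.
\bibitem[Cabello et~al.(2024)]{cabello} S.~Cabello, S.-W.~Cheng, O.~Cheong, and C.~Knauer. Geometric matching and bottleneck problems. \emph{SoCG}, 2024.
\bibitem[Chen(2018)]{chen} Lijie Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. \emph{CCC}, 2018.
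\bibitem[Chen et~al.(2022)]{cklpps} Li Chen, R.~Kyng, Y.~Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022.
\bibitem[Clarkson(1988)]{clarkson} K.~Clarkson. A randomized algorithm for closest-point queries. \emph{SIAM J. Comput.}, 1988.
\bibitem[Deligkas et~al.(2026)]{dfhm} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.
\bibitem[Eisenberg and Gale(1959)]{eg} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: the pari-mutuel method. \emph{Ann. Math. Statist.}, 1959.
\bibitem[Feder and Motwani(1995)]{fm} T.~Feder and R.~Motwani. Clique partitions, graph compression and speeding-up algorithms. \emph{J. Comput. System Sci.}, 1995.
\bibitem[Gao and Kroer(2020)]{gk20} Y.~Gao and C.~Kroer. First-order methods for large-scale market equilibrium computation. \emph{NeurIPS}, 2020.
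\bibitem[Gao and Kroer(2023)]{gk23} Y.~Gao and C.~Kroer. Infinite-dimensional Fisher markets and tractable fair division. \emph{Oper. Res.}, 2023.
\bibitem[Garg et~al.(2025)]{gtv} J.~Garg, Y.~Tao, and L.~V\'egh. Approximating competitive equilibrium by Nash welfare. \emph{SODA}, 2025.
\bibitem[Haussler and Welzl(1987)]{hw} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem[Kroer and Peysakhovich(2019)]{kp} C.~Kroer and A.~Peysakhovich. Scalable fair division for `at most one' preferences. arXiv:1909.10925, 2019.
\bibitem[Kroer et~al.(2019)]{abstractions} C.~Kroer, A.~Peysakhovich, E.~Sodomka, and N.~Stier-Moses. Computing large market equilibria using abstractions. \emph{EC}, 2019.
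\bibitem[McMullen(1970)]{mcmullen} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 1970.
\bibitem[Sharathkumar and Agarwal(2012)]{sa} R.~Sharathkumar and P.~Agarwal. Algorithms for the transportation problem in geometric settings. \emph{SODA}, 2012.
\bibitem[Sherman(2017)]{sherman} J.~Sherman. Generalized preconditioning and undirected minimum-cost flow. \emph{SODA}, 2017.
\bibitem[Shmyrev(2009)]{shmyrev} V.~Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. \emph{J. Appl. Ind. Math.}, 2009.
\bibitem[Truemper(1977)]{truemper} K.~Truemper. On max flows with gains and pure min-cost flows. \emph{SIAM J. Appl. Math.}, 1977.
\bibitem[V\'egh(2014)]{vegh} L.~V\'egh. Concave generalized flows with applications to market equilibria. \emph{Math. Oper. Res.}, 2014.
\bibitem[Yannakakis(1991)]{yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 1991.
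\bibitem[Zuzic(2023)]{zuzic} G.~Zuzic. A simple boosting framework for transshipment. \emph{ESA}, 2023.
\end{thebibliography}

\appendix

\section{Eisenberg-Gale for Pooled Markets}
In a \emph{pooled market} each item $j$ is sold through one or more \emph{pools}, and we write $c\in j$ when $c$ is a pool of $j$. Pool $c$ has a capacity $q_c\in\{1/2,1\}$ and a nonempty set $E_c$ of eligible buyers, who have values $v_{ic}>0$ for it. Every buyer is eligible for some pool. The program has a variable $y_{ic}\ge0$ for each eligible pair:
\begin{equation}\label{eq:pooled}
\max\ \sum_iB_i\log\sum_cv_{ic}y_{ic}\quad\text{s.t.}\quad\sum_iy_{ic}\le q_c\ \ \forall c,\qquad\sum_{c\in j}\sum_iy_{ic}\le s_j\ \ \forall j.
\end{equation}
Lowering $s_j$ to $\sum_{c\in j}q_c$ if necessary, which does not change the program, we assume that $e_j:=\sum_{c\in j}q_c-s_j\ge0$.

The eligible pairs are given as a disjoint union of \emph{blocks} $I\times J$, where $I$ is a set of buyers and $J$ is a set of pools. On each block the values are inner products of given $d$-dimensional vectors. All data are $L$-bit numbers, and there are at most $2^{O(L)}$ buyers and pools. Define
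\[
\Psi(a,b)=(ab)^{\frac k{k+1}}+a+b,\qquad S=\sum_{\text{blocks }I\times J}(|I||J|)^\delta\,\Psi(|I|,|J|).
\]

\begin{theorem}[Pooled markets]\label{thm:pooled}
Fix $d\ge2$ and $\delta>0$. In expected time $S^{1+o(1)}\poly(L)$ one can find a feasible solution of \eqref{eq:pooled} that gives every buyer at least $1-2^{-L}$ times her utility at the optimum. A block $I\times J$ contains at most $(|I||J|)^\delta\Psi(|I|,|J|)\poly(L)$ of its nonzero entries.
\end{theorem}

\subsection{Helper lemmas}
We rely on three published results.

\begin{fact}[\citealp{hw}]\label{fact:net}
Sample $r$ vectors independently and uniformly from a list of $a$ vectors in $\mathbb R^{d+1}$. With probability at least $1/2$, every open halfspace that contains no sampled vector contains $O(a\log r/r)$ vectors of the list.
\end{fact}

\begin{fact}[\citealp{mcmullen,clarkson}]\label{fact:triang}
A polytope of dimension at most $d$ with at most $r$ facets has a triangulation with $O(r^{\lfloor d/2\rfloor})$ simplices.
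\end{fact}

Fact~\ref{fact:triang} needs no general position. The barycentric subdivision has one maximal simplex for each flag of faces. Pulling the vertices of the dual polytope makes it simplicial without reducing the number of flags, and then the upper bound theorem applies.

\begin{fact}[\citealp{cklpps,det,bnw}]\label{fact:flow}
Consider a feasible min-cost flow problem with $m$ arcs, whose node supplies $\mu_w$, capacities and costs are $b$-bit integers. In expected time $m^{1+o(1)}\poly(b)$ one can find an optimal integral flow, and integral potentials $\Delta$ of $b+O(\log m)$ bits that maximize
\[
\sum_w\mu_w\Delta_w-\sum_{(w,w')}\mathrm{cap}(w,w')\,\big(\Delta_w-\Delta_{w'}-\mathrm{cost}(w,w')\big)_+ .
\]
The maximum equals the optimal cost.
\end{fact}

The potentials come from shortest paths in the residual network. Dyadic data are handled by scaling. We also use uncapacitated arcs, which impose $\Delta_w-\Delta_{w'}\le\mathrm{cost}(w,w')$. Every directed cycle in our networks has positive cost, so any capacity above the total supply can stand in for infinity.

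Write $\chi(\rho)=\rho-1-\log\rho$. This function is convex and nonnegative, and
\begin{equation}\label{eq:chi}
\Delta^2/3\le\chi(1+\Delta)\le\Delta^2\qquad\text{for }|\Delta|\le1/2 .
\end{equation}
In particular, $\chi(\rho)<1/12$ implies $|\rho-1|\le\sqrt{3\chi(\rho)}$.

In the next two lemmas, $f_1,\dots,f_a$ and $g_1,\dots,g_b$ are nonzero vectors in $\mathbb Q^{d+1}$ of encoding length $O(L)$, and $t_{ij}=f_i\cdot g_j\ge0$ for all $i,j$. The \emph{side length} of a rectangle $I\times J$ is $|I|+|J|$.

\begin{lemma}[Local nonnegative factorizations]\label{lem:factor}
In expected time $(ab)^\delta\Psi(a,b)\poly(L)$ one can partition $[a]\times[b]$ into rectangles of total side length $O((ab)^\delta\Psi(a,b))$, and find for each rectangle vectors $\alpha_i,\lambda_j\in\mathbb Q_{\ge0}^{d+1}$ of encoding length $O(L)$ such that $t_{ij}=\alpha_i\cdot\lambda_j$ on that rectangle.
\end{lemma}
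\begin{proof}
The statement is symmetric in rows and columns, so assume $a\le b$. Let $r$ be a large constant. In this proof, constants in $O(\cdot)$ do not depend on $r$ unless we write $O_r(\cdot)$. If $a\le r^{3k}$, use $ab=O_r(b)$ single entries as the rectangles.

Otherwise sample $r$ rows. For each closed orthant of $\mathbb R^{d+1}$, consider its vectors $g$ with $\|g\|_1=1$ and $f_i\cdot g\ge0$ for all sampled $i$. They form a polytope of dimension at most $d$ with at most $r+d+1$ facets. Triangulate these polytopes by brute force, using $O(r^k)$ simplices in total. Because $t\ge0$, each $g_j/\|g_j\|_1$ lies in some simplex. Assign column $j$ to one such simplex.

Say that row $i$ \emph{conflicts} with a simplex if $f_i\cdot w<0$ for one of its vertices $w$. Sampled rows have no conflicts. By Fact~\ref{fact:net}, with probability at least $1/2$ every simplex has $O(a\log r/r)$ conflicting rows. We check this and resample until it holds.

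Take a simplex with vertices $w_l$, of which there are at most $d+1$. Each assigned column can be written as $g_j=\sum_l\lambda_{jl}w_l$ with $\lambda_{jl}\ge0$. Each nonconflicting row has $\alpha_{il}:=f_i\cdot w_l\ge0$. These rows and columns form a rectangle of the required kind, which we output. All this takes $O_r(a+b)$ expected arithmetic operations and outputs side length $O_r(a+b)$.

The remaining pairs consist of a column and a row that conflicts with its simplex. Split the columns of each simplex into as few groups of size at most $\lceil b/r^k\rceil$ as possible, and recurse on each group together with the conflicting rows. Recursive calls use the original vectors, so encoding lengths do not grow. There are $O(r^k)$ subproblems, and their dimensions $a'\times b'$ satisfy
\[
a'b'=O\Big(\frac{ab\log r}{r^{k+1}}\Big),\qquad\sum b'\le b,\qquad\sum a'=O(r^{k-1}a\log r).
\]
We have $r^{k-1}a\le\Psi(a,b)$. This is trivial for $k=1$, and for $k\ge2$ it follows from $r^{k-1}a\le a^{4/3}\le(ab)^{2/3}$. Hence $\sum\Psi(a',b')=O(\log r)\,\Psi(a,b)$. For $r$ large enough in terms of $d$ and $\delta$, we get
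\[
\sum(a'b')^\delta\,\Psi(a',b')\le\tfrac12(ab)^\delta\,\Psi(a,b).
\]
Both bounds follow by summing a geometric series over the levels of the recursion.
\end{proof}

\begin{lemma}[Slack networks]\label{lem:network}
In expected time $(ab)^\delta\Psi(a,b)\poly(L)$ one can build a network with at most that many arcs, directed from rows to \emph{hubs} and from hubs to columns, with the following property. There is exactly one path from row $i$ to column $j$, and its cost lies in $[t_{ij}/4,\,t_{ij}]$. Arcs into columns have cost zero. Every other cost is zero or a power of two between $2^{-O(L)}$ and $2^{O(L)}$.
\end{lemma}
\begin{proof}
In each rectangle of Lemma~\ref{lem:factor}, round every positive coordinate of every $\lambda_j$ down to a power of two. At most $O(L)^{d+1}$ different vectors $\tilde\lambda$ result. Create a hub for each of them, with a zero cost arc to each column that rounds to it. Join each row $i$ of the rectangle to this hub at cost $\alpha_i\cdot\tilde\lambda$, rounded down to a power of two if positive. Since $\alpha_i\ge0$, each of the two roundings loses at most a factor of two.
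\end{proof}

\subsection{Dual bounds}
In this subsection $u_i^*$ denotes the optimal utility in \eqref{eq:pooled}. Given positive pool prices $z$, let
\[
W_j(z)=\max\Big\{\sum_{c\in j}z_cy_c:\ 0\le y_c\le q_c,\ \sum_{c\in j}y_c\le s_j\Big\},\qquad
F(\beta,z)=\sum_jW_j(z)-\sum_iB_i\log\beta_i .
\]
A positive pair $(\beta,z)$ is \emph{feasible} if $\beta_iv_{ic}\le z_c$ for all eligible pairs. In the coordinates $(\log\beta,\log z)$ the feasible set is a polyhedron. In these coordinates $F$ is convex, because $W_j$ is a maximum of nonnegative combinations of exponentials.

Let $\beta_i^*=B_i/u_i^*$ and $z_c^*=\max_{i\in E_c}\beta_i^*v_{ic}$. First-order optimality in \eqref{eq:pooled} gives $\sum_jW_j(z^*)=\sum_iB_i$. Every feasible pair has $\sum_jW_j(z)\ge\sum_i\beta_iu_i^*$. Therefore the \emph{gap} of a feasible pair satisfies
\begin{equation}\label{eq:growth}
G(\beta,z):=F(\beta,z)-F(\beta^*,z^*)\ge\sum_iB_i\,\chi(\beta_i/\beta_i^*)\ge0 .
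\end{equation}

\begin{lemma}\label{lem:range}
A feasible pair with $F(\beta,z)\le2^{O(L)}$ has all coordinates at most $2^{O(L)}$. All coordinates of $(\beta^*,z^*)$ lie between $2^{-O(L)}$ and $2^{O(L)}$.
\end{lemma}
\begin{proof}
Values lie between $2^{-O(L)}$ and some power of two $\bar v=2^{O(L)}$. Let $Z=\max_cz_c$. Then $\sum_jW_j(z)\ge2^{-L}Z$ and $\beta_i\le2^{O(L)}Z$. So $F\ge2^{-L}Z-(\sum_iB_i)(\log Z+O(L))$, which proves the first claim. That claim applies to $(\beta^*,z^*)$, by comparison with the feasible pair $\beta\equiv1$, $z\equiv\bar v$. The lower bounds follow from $u_i^*\le2^{O(L)}$.
\end{proof}

Next we make $W_j$ locally linear. Let $p_j(z)$ be the largest $p$ such that the pools $c\in j$ with $z_c\ge p$ have total capacity at least $s_j$. It equals one of the $z_c$, and it is monotone and homogeneous of degree one in $z$. Filling pools in order of price shows that
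\begin{equation}\label{eq:knapsack}
W_j(z)\le s_jp+\sum_{c\in j}q_c(z_c-p)_+\quad\text{for all }p\ge0,\quad\text{with equality at }p=p_j(z).
\end{equation}
To \emph{normalize} a pair, replace $z_c$ by $\max(z_c,p_j(z))$ for all $j$ and $c\in j$. This preserves feasibility, $p_j$ and $F$. A normalized pair satisfies
\begin{equation}\label{eq:linear}
F(\beta,z)=\sum_cq_cz_c-\sum_je_jp_j(z)-\sum_iB_i\log\beta_i .
\end{equation}

We think of item $j$ as a dummy buyer who must absorb the excess capacity $e_j$. It is eligible for its own pools, with value $v_{jc}=1$ and multiplier $\beta_j=p_j(z)$. A \emph{bidder} $a$ is a buyer or a dummy. At a normalized feasible pair, every eligible bidder and pool have the slack
\[
t_{ac}=1-\beta_av_{ac}/z_c\ge0 .
\]
If we multiply $\beta_a$ by $1+\Delta_a$ and $z_c$ by $1+\Delta_c$, the inequality $\beta_av_{ac}\le z_c$ survives if and only if
\begin{equation}\label{eq:survive}
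\Delta_a-\Delta_c\le t_{ac}(1+\Delta_a).
\end{equation}

\paragraph{The flow problem.}
Fix a precision $\xi=2^{-K}\le1/4$. On a block with $v_{ic}=\theta_i\cdot\psi_c$ we have $t_{ic}=(1,\beta_i\theta_i)\cdot(1,-\psi_c/z_c)$, so Lemma~\ref{lem:network} applies. Apply it to every block, treating each pair of a dummy and one of its pools as a further $1\times1$ block, and halve all costs. This gives an uncapacitated network in which each eligible pair is joined by one path, of cost
\[
\tilde t_{ac}\in[t_{ac}/8,\ t_{ac}/2].
\]
Give buyer $i$ the supply $\mu_i=B_i$, dummy $j$ the supply $\mu_j=e_j\beta_j$, and pool $c$ the supply $\mu_c=-q_cz_c$. Add a root whose supply makes the total zero. Join the root to every bidder and pool, in both directions, by uncapacitated arcs of cost $1/2$. For each $\tau\in\{2^{-2},\dots,2^{-K}\}$, also join it to every buyer $i$, in both directions, by arcs of cost $\tau$ and capacity $8B_i\tau$.

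Set the potential of the root to zero and eliminate the potentials of the hubs. By Fact~\ref{fact:flow}, the optimal cost is
\begin{equation}\label{eq:model}
V=\max\Big\{\mu\cdot\Delta-\sum_iB_ih(\Delta_i):\ \Delta_a-\Delta_c\le\tilde t_{ac}\text{ for eligible }(a,c),\ \ \|\Delta\|_\infty\le\tfrac12\Big\},
\end{equation}
where $h(\sigma)=8\sum_\tau\tau(|\sigma|-\tau)_+$. For $|\sigma|\le1/2$ we have
\begin{equation}\label{eq:h}
\sigma^2-\xi\le h(\sigma)\le16\sigma^2 .
\end{equation}
Indeed, the values $\tau<|\sigma|$ sum to at most $2|\sigma|$, which gives the upper bound. If $|\sigma|\ge2\xi$, the term with $\tau\in(|\sigma|/4,|\sigma|/2]$ is already at least $\sigma^2$. Otherwise $\sigma^2\le\xi$.

\begin{lemma}[One step]\label{lem:step}
Let $(\beta,z)$ be feasible and normalized, with gap $G$. Suppose that each of its coordinates is within a factor $e^R$ of the same coordinate of $(\beta^*,z^*)$, where $R\ge1$.
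\begin{enumerate}
\item If $\Delta$ attains \eqref{eq:model}, then the pair $\beta_i'=\beta_i(1+\Delta_i)$, $z_c'=z_c(1+\Delta_c)$ is feasible and has gap at most $G-V+\xi\sum_iB_i$.
\item $V\ge G/(192R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, $\Delta_a-\Delta_c\le t_{ac}/2\le t_{ac}(1+\Delta_a)$, so \eqref{eq:survive} holds for all bidders. Thus $(\beta',z')$ is feasible, and $p_j':=\beta_j(1+\Delta_j)$ is at most $z_c'$ for all $c\in j$. Using \eqref{eq:knapsack} at $p_j'$ gives $W_j(z')\le\sum_{c\in j}q_cz_c'-e_jp_j'$. Together with \eqref{eq:linear}, this yields
\begin{equation}\label{eq:drop}
F(\beta,z)-F(\beta',z')\ge\mu\cdot\Delta-\sum_iB_i\,\chi(1+\Delta_i).
\end{equation}
By \eqref{eq:chi} and \eqref{eq:h}, the right side is at least $V-\xi\sum_iB_i$.

For the second part, move a fraction $1/(4R)$ of the way to $(\beta^*,z^*)$ in logarithmic coordinates. By convexity the new pair is feasible and $F$ falls by at least $G/(4R)$. Every coordinate changes by a factor in $[e^{-1/4},e^{1/4}]$. So does every $p_j$, by monotonicity and homogeneity. Now normalize the new pair. Since the old pair was normalized, the pool prices are still within the same factor of their old values.

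Let $\Delta'$ be the resulting vector of relative changes for bidders and pools. Then $\|\Delta'\|_\infty\le1/2$, and \eqref{eq:survive} gives $\Delta_a'-\Delta_c'\le\frac32t_{ac}$. Both pairs satisfy \eqref{eq:linear}, so \eqref{eq:drop} holds for $\Delta'$ with equality. By \eqref{eq:chi},
\[
\frac G{4R}\le\mu\cdot\Delta'-\frac13\sum_iB_i(\Delta_i')^2 .
\]
The vector $\Delta'/48$ is feasible in \eqref{eq:model}. By \eqref{eq:h}, its objective value is at least
\[
\frac{\mu\cdot\Delta'}{48}-\frac{16}{48^2}\sum_iB_i(\Delta_i')^2\ \ge\ \frac1{48}\cdot\frac G{4R}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:pooled}}
\begin{proof}
Let $K$ be a sufficiently large constant multiple of $L$. In the error bounds below, the constants in $2^{O(L)}$ do not depend on this multiple.

\emph{The iteration.} Start from $\beta\equiv1$, $z\equiv\bar v$. In each step, solve the flow problem and apply the update of Lemma~\ref{lem:step}. Then round each $\beta_i$ up to a multiple of $\xi$, replace each $z_c$ by $z_c+\xi\bar v$ rounded up to a multiple of $\xi$, and normalize. This preserves feasibility and raises $F$ by at most $2^{O(L)}\xi$.

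We run $O(K^2)$ steps. Since $V\ge0$, the value of $F$ never exceeds its initial value by more than one. By Lemma~\ref{lem:range}, all coordinates stay in $[\xi,2^{O(L)}]$. So they have $O(K)$ bits, and Lemma~\ref{lem:step} applies with $R=O(K)$. Consecutive gaps therefore satisfy
\[
0\le G_{\mathrm{next}}\le G-V+2^{O(L)}\xi\le\Big(1-\frac1{192R}\Big)G+2^{O(L)}\xi .
\]
The initial gap is at most $2^{O(L)}$. After $O(K^2)$ steps we thus reach a pair with $G\le2^{O(L)}K\xi$. By the first two inequalities, its flow problem has $V\le2^{O(L)}K\xi$.

\emph{The allocation.} Let $\zeta$ stand for any bound of the form $2^{O(L)}\sqrt{K\xi}$. By \eqref{eq:growth}, every buyer has $\beta_i=(1\pm\zeta)\beta_i^*$. Hence all buyer multipliers are at least $2^{-O(L)}$. By feasibility so are all pool prices, and therefore all dummy multipliers.

Consider the optimal flow for this pair. Arcs of cost above $\sqrt V$ carry at most $\sqrt V$ in total. Root arcs of cost at most $\sqrt V$ exist only at buyers, and at buyer $i$ their capacity in each direction is at most $16B_i\sqrt V$. So each node exchanges at most $\zeta$ with the root.

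At every hub, pair incoming with outgoing flow greedily. This produces amounts $\phi_{ac}$ sent from bidders to pools, and within a block no more of them are nonzero than there are arcs. They satisfy
\[
\sum_c\phi_{ac}=\mu_a\pm\zeta,\qquad\sum_a\phi_{ac}=q_cz_c\pm\zeta,\qquad\sum_{a,c}\phi_{ac}t_{ac}\le8V .
\]
Put $y_{ac}=\phi_{ac}/z_c$. Then pool $c$ hands out $q_c\pm\zeta$ units, and for every bidder
\[
\beta_a\sum_cv_{ac}y_{ac}=\sum_c\phi_{ac}(1-t_{ac})=\mu_a\pm\zeta .
\]
Thus buyer $i$ has utility $B_i/\beta_i\pm\zeta=u_i^*\pm\zeta$. Dummy $j$ holds $e_j\pm\zeta$ units, so the buyers hold at most $s_j+\zeta$ units of item $j$. Discard the dummies, multiply $y$ by a suitable $1-\zeta$, and round down to multiples of $\xi$. All of $q_c$, $s_j$ and $u_i^*$ are at least $2^{-O(L)}$, so the result is feasible and gives buyer $i$ at least $(1-\zeta)u_i^*$. The choice of $K$ makes $\zeta\le2^{-L}$.

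Each of the $O(L^2)$ networks has $S\poly(L)$ arcs and dyadic data of $O(L)$ bits. Lemma~\ref{lem:network} and Fact~\ref{fact:flow} give the running time.
\end{proof}

\subsection{From pools to AMO constraints}
We return to AMO-EG and fix an optimal allocation $x^*$. Put the buyers in a uniformly random order. A \emph{dyadic interval of length $\ell$}, for $\ell$ a power of two, is a nonempty set of positions of the form $(b\ell,(b+1)\ell]\cap[N]$ with $b$ an integer. Let $\ell_j$ be the largest power of two that is at most $N/\lceil s_j\rceil$. The \emph{groups} of item $j$ are the dyadic intervals of length $\ell_j$. There are at most $2\lceil s_j\rceil$ of them. Let $\kappa=4+6\ln n$.

\begin{lemma}\label{lem:groups}
With probability at least $1-1/n$, we have $\sum_{i\in I}x^*_{ij}\le\kappa/2$ for every item $j$ and every group $I$ of $j$.
\end{lemma}
\begin{proof}
Such a sum $Q$ is drawn without replacement from numbers in $[0,1]$, and its mean is at most $\ell_js_j/N\le1$. By \citet[Theorem~4]{hoeffding}, $\mathbb E e^Q$ is at most its value under sampling with replacement, which is at most $e^{e-1}$. So $\Pr(Q>\kappa/2)\le e^{2-\kappa/2}=n^{-3}$. There are at most $n^2$ groups in all.
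\end{proof}

Given a feasible allocation $x$, call buyer $i$ \emph{heavy} for item $j$ if $x_{ij}>1/2$. Define a pooled market $P(x)$, with the original values, budgets and supplies, by giving item $j$ the following pools:
\begin{enumerate}
\item a private pool of capacity $1$ for each heavy buyer;
\item a private pool of capacity $1/2$ for each buyer with $0<x_{ij}\le1/2$;
\item for each group, a shared pool of capacity $1/2$, open to the members who are not heavy (and omitted if there are none).
\end{enumerate}
A solution of $P(x)$ defines an allocation by summing over the pools of each item.

\begin{lemma}\label{lem:restrict}
Every feasible solution of $P(x)$ defines a feasible allocation of AMO-EG. In the event of Lemma~\ref{lem:groups}, one of these allocations is $(1-1/\kappa)x+x^*/\kappa$.
\end{lemma}
\begin{proof}
The pools of item $j$ that are open to a given buyer have total capacity at most one. This proves the first claim. For the second, serve heavy buyers entirely from their private pools. Serve any other buyer $(1-1/\kappa)x_{ij}\le1/2$ privately and $x^*_{ij}/\kappa$ from her shared pool. Each shared pool then hands out at most $1/2$, and the supply constraints hold by convexity.
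\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\eps=2^{-L'}$, where $L'$ is a large constant multiple of $L$. Start from $x^0=0$, and obtain $x^{t+1}$ by applying Theorem~\ref{thm:pooled} to $P(x^t)$ with $L'$ in place of $L$. Run $O(\kappa L')$ rounds.

\emph{Accuracy.} Assume the event of Lemma~\ref{lem:groups}, and let $\Gamma_t=\Phi(x^*)-\Phi(x^t)$. By Lemma~\ref{lem:restrict} and the concavity of $\Phi$,
\[
\Gamma_1\le(\log\kappa+2\eps)\sum_iB_i,\qquad\Gamma_{t+1}\le(1-1/\kappa)\Gamma_t+2\eps\sum_iB_i\quad(t\ge1).
\]
So the final allocation $x$ has $\Gamma\le2^{O(L)}\eps$. First-order optimality gives $\sum_iB_iu_i(x)/u_i^*\le\sum_iB_i$, and hence $\Gamma\ge\sum_iB_i\,\chi(u_i(x)/u_i^*)$. By \eqref{eq:chi}, $x$ is a $2^{-L}$-solution when $L'/L$ is large enough.

\emph{Time.} Split the eligible set of each shared pool into dyadic intervals, by starting from the group and repeatedly halving any interval that contains a heavy buyer. Heavy singletons are dropped. Item $j$ has fewer than $2s_j$ heavy buyers, and each accounts for at most one resulting interval of each length below $\ell_j$. So item $j$ uses at most $2\lceil s_j\rceil$ intervals of each length. For every dyadic interval $I$ in use, form the block $I\times J$, where $J$ is the set of pools that use $I$. Each item contributes at most one pool to $J$.

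Fix a length $\ell\le N$. There are at most $2N/\ell$ blocks of this length. Together they have at most $N$ rows and $2\bar sM$ columns, and their total area $A$ is at most $\min(NM,\,2\bar sM\ell)$. By H\"older's inequality,
\begin{align*}
\sum(|I||J|)^{\frac k{k+1}}&\le\Big(\frac{2N}\ell\Big)^{\frac1{k+1}}A^{\frac k{k+1}}\\
&\le\Big(\frac{2N}\ell\Big)^{\frac1{k+1}}(2\bar sM\ell)^{\frac1{k+1}}(NM)^{\frac{k-1}{k+1}}
=(4\bar s)^{\frac1{k+1}}(NM)^{\frac k{k+1}} .
\end{align*}
Let $T$ be the bracket in the statement of the theorem. Summing over lengths, the shared pools contribute $O(Tn^{2\delta}\log n)$ to $S$.

Each private pool is a $1\times1$ block, and there is one for each nonzero entry of $x^t$. New nonzero entries come only from shared pools. By the last claim of Theorem~\ref{thm:pooled}, each round creates at most $Tn^{2\delta}\poly(L)$ of them. There are $\poly(L)$ rounds, so $S\le Tn^{2\delta}\poly(L)$ throughout. Since $T=O(n^2)$, the total expected time is $Tn^{3\delta}\poly(L)$. Replacing $\delta$ by $\delta/3$ finishes the proof.
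\end{proof}

\section{Price and lower bound results}

\begin{lemma}[Prices from allocations]\label{lem:prices}
There is a constant $C$ such that, in any $2^{-CL}$-solution $x$, each item $j$ has at least $\lceil s_j\rceil$ recipients. The $\lceil s_j\rceil$-th largest of the numbers $B_iv_{ij}/u_i(x)$ over these recipients is within a factor $1\pm2^{-L}$ of $p_j^*$.
\end{lemma}
\begin{proof}
Write $b_{ij}=\beta_i^*v_{ij}$ and $\eps=2^{-CL}$. By first-order optimality, the maximum of $\sum_{ij}b_{ij}x_{ij}$ over feasible allocations is $\sum_iB_i$. Filling each item in order of bids shows that this maximum also equals $\sum_j\big(s_jp_j^*+\sum_i(b_{ij}-p_j^*)_+\big)$. Subtracting $\sum_{ij}b_{ij}x_{ij}\ge(1-\eps)\sum_iB_i$ gives
\[
\sum_j\Big[p_j^*\Big(s_j-\sum_ix_{ij}\Big)+\sum_i(p_j^*-b_{ij})_+\,x_{ij}\Big]\le\eps\sum_iB_i .
\]
All terms on the left are nonnegative, and $p_j^*\ge2^{-O(L)}$. For large $C$, less than $2^{-L}$ units of item $j$ are therefore unsold or held by buyers with $b_{ij}<(1-2^{-L-1})p_j^*$. The other buyers hold more than $s_j-2^{-L}\ge\lceil s_j\rceil-1$ units, so at least $\lceil s_j\rceil$ of them are recipients. Hence the $\lceil s_j\rceil$-th largest $b_{ij}$ among recipients lies in $[(1-2^{-L-1})p_j^*,\,p_j^*]$. Replacing $u_i^*$ by $u_i(x)$ changes each bid by a factor $1\pm2\eps$.
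\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Translate the red points $X_i$ and the blue points $Y_j$ into the nonnegative orthant. Let $H=2^{O(L)}$ be an integer larger than all squared norms and squared distances. For any two of the points, put
\[
g(X,Y)=H+\|Y\|^2-\|X-Y\|^2=(H-\|X\|^2,\,2X)\cdot(1,Y).
\]
This is an integer in $[1,2H]$. Let $\xi$ be a small power of two. We build a market with unit budgets and unit supplies.
\begin{enumerate}
\item Each red point gives a buyer with $\theta_i=(H-\|X_i\|^2,\,2X_i)$.
\item Each red point also gives an item with vector $w_i(1,X_i)$. Here $w_i$ is $1/g(X_i,X_i)$, rounded down so finely that buyer $i$ values the item at $1-\xi$ or more. Nobody values it above $1$.
\item Each blue point gives an item with vector $\xi(1,Y_j)$.
\end{enumerate}
If there are $N$ red points, then $\sum_iu_i^*\le N+2Hn\xi$. Giving each buyer her own red item shows that $\sum_i\log u_i^*\ge-2n\xi$. Therefore $\sum_i\chi(u_i^*)\le4Hn\xi$. By \eqref{eq:chi}, some $\xi=2^{-O(L)}$ ensures $|\beta_i^*-1|\le1/(16H)$ for all $i$. The price of blue item $j$ then satisfies
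\[
p_j^*/\xi=\max_i\beta_i^*g(X_i,Y_j)=H+\|Y_j\|^2-\min_i\|X_i-Y_j\|^2\pm\tfrac18 .
\]
The market has rank $d$, size $O(n)$ and $O(L)$-bit data. By Lemma~\ref{lem:prices}, a $2^{-O(L)}$-solution determines each $p_j^*/\xi$ within $1/8$, with $\poly(L)$ work per entry. Rounding to the nearest integer gives the squared distances.
\end{proof}

\section{Optimal transport results}
\subsection*{Proof of Theorem~\ref{thm:ot}}
\begin{proof}
We maintain integer potentials $\pi_i$ and $\pi_j'$, initially zero, such that all reduced costs
\[
t_{ij}=\|X_i-Y_j\|^2-\pi_i+\pi_j'=(\|X_i\|^2-\pi_i,\ 1,\ -2X_i)\cdot(1,\ \|Y_j\|^2+\pi_j',\ Y_j)
\]
are nonnegative. Reduced costs and true costs have the same optimal plans. Let $G$ be the optimal value under $t$. It is a nonnegative integer, and initially $G\le2^{O(L)}$.

Apply Lemma~\ref{lem:network} with $d=D+1$, so that $k=\lceil D/2\rceil$, and round the arc costs up to integers. Each $t_{ij}$ is an integer and each path has at most one arc of nonzero cost, so path costs remain in $[t_{ij}/4,\,t_{ij}]$. Route the masses through this uncapacitated network using Fact~\ref{fact:flow}. The optimal cost $V$ lies in $[G/4,\,G]$.

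If $V=0$, decompose the flow at the hubs. The resulting plan uses only pairs with $t_{ij}=0$, so it is optimal. Otherwise add the potentials $\Delta$ of Fact~\ref{fact:flow} to $\pi$ and $\pi'$. Since $\Delta_i-\Delta_j\le t_{ij}$, the reduced costs stay nonnegative. The reduced cost of every plan falls by exactly $V$, so $G$ falls to at most $3G/4$.

The process therefore stops after $O(L)$ rounds. Each round lengthens the potentials by $O(L)$ bits, so all numbers have $\poly(L)$ bits. Each network has $n^{2k/(k+1)+2\delta}\poly(L)$ arcs. Rescaling $\delta$ gives the stated time.
\end{proof}

\end{document}
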